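# Overlapping communities in random graphs and finite projective planes

Claude

*Autonomous unpublished manuscript*

**Abstract** Galbrun, Gionis and Tatti proposed to detect $k$ overlapping communities by choosing $k$ edge-disjoint subgraphs with the largest sum of average degrees. We ask what this objective selects in a graph that has no communities, such as a random graph on $n$ vertices whose degree grows faster than $\log n$.

We answer the question as $n\to\infty$, for every fixed $k=q^2+q+1$ with $q$ a sufficiently large integer. If a projective plane of order $q$ exists, then every optimal solution is such a plane, up to $o(n)$ vertices. The vertices fall into $k$ classes, which are the points, and the communities are the lines. We determine the limiting score and class sizes exactly, and find that one class is about half as large as the others. If no plane of order $q$ exists, the optimum falls short by at least a constant fraction of the density of one community.

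Both results rest on a stability theorem: every solution within this margin, optimal or not, is close to a plane. Its core is a removal theorem for projective planes, which tolerates a number of wrong intersections of order $q^2$.

## 1 Introduction

A community-detection method returns communities whether or not its input has any. To interpret the output, one needs to know what the objective rewards in a graph without structure. For modularity this question has been studied in depth, and the best score of a random graph tends to zero as its degree grows.

Galbrun et al (2014) introduced an objective for overlapping communities. One selects $k$ subgraphs, which may share vertices but not edges, and adds up their average degrees. The ban on shared edges is there to stop the same dense region from being reported $k$ times.

A region can, however, be cut into overlapping pieces. Split a random graph of average degree $\bar d$ into seven equal classes, identify them with the points of the Fano plane, and report the seven lines. Every edge is covered, and the total density is about $\frac73\bar d$. A plane of order $q$ gives $k=q^2+q+1$ communities of total density about $\frac{k}{q+1}\bar d$.

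We ask what the best solutions on such a graph look like. The objective does not require the communities to have similar sizes, to cover all edges, or to meet one another. Moreover, the construction above is not optimal, because an edge lying in several communities earns most in the smallest one, and so it pays to break ties between sizes. Nevertheless, we show that for large $q$ the objective forces the incidence structure of a plane.

Our contributions are the following. In the first three, $q$ is a fixed and sufficiently large integer, $k=q^2+q+1$, and the graphs are pseudo-random as defined in Section 2.

- There is an absolute constant $\gamma>0$ such that, in large graphs, every solution of score at least $(\frac{k}{q+1}-\frac{\gamma}{2q})\bar d$ is close to a projective plane of order $q$.
- Consequently, the optimum divided by $\bar d$ has a limit of at least $\frac{k}{q+1}$ if and only if a plane of order $q$ exists. Otherwise the limit is below $\frac{k}{q+1}-\frac\gamma q$.
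- When a plane exists, we find the exact limit and all limiting optimal solutions. There is one for each plane with a marked incident point and line.
- For every integer $q\ge2$, we show that a family of at least $k-q/200$ subsets of size $q+1$ of a $k$-set, with total intersection error $T\le q^2/20000$, lies in a plane after deleting at most $100T/q$ members.

Section 2 fixes notation, and Section 3 states the problem and the main results. The proofs are in Section 4, with one estimate deferred to the appendix. Earlier work is discussed in Section 5, and open questions in Section 6.

## 2 Notation

Let $G=(V,E)$ be a graph with $n$ vertices. The *density* of a subgraph $H=(U,F)$ is $d(H)=2|F|/|U|$, or $0$ if $U$ is empty.

A sequence of graphs is *pseudo-random with degree $\bar d=\bar d(n)$* if the adjacency matrices $A$ satisfy $\|A-\frac{\bar d}{n}J\|=o(\bar d)$. Here $J$ is the all-ones matrix and the norm is the spectral norm. Complete graphs are an example. So, with high probability, is $G(n,\bar d/n)$ when $\bar d/\log n\to\infty$, since the norm is then $O(\sqrt{\bar d})$ (Lei and Rinaldo, 2015, Theorem 5.2).

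Given communities $U_1,\dots,U_k\subseteq V$, the *type* of a vertex $v$ is the set $\{i : v\in U_i\}\subseteq[k]$. A *profile* is a probability distribution $p$ on the subsets of $[k]$. The profile of a solution is the distribution of the type of a uniformly random vertex. Throughout, $X$ and $Y$ are independent samples from $p$, and $\mu_i=\Pr(i\in X)$. The *value* of $p$ is
$$\operatorname{val}(p)=\mathbb E\max_{i\in X\cap Y}\frac1{\mu_i},$$
where an empty maximum is $0$. A pair of types $x,y$ contributes at most $\min(p(x),p(y))$, so the value is continuous in $p$, even where some $\mu_i$ vanishes.

We write
$$r=q+1,\qquad k=q^2+q+1=qr+1,\qquad w=\frac kr=q+\frac1{q+1}.$$
A *plane* is a projective plane of order $q$ on the point set $[k]$. It has $k$ lines of $r$ points each, any two lines share exactly one point, and any two points lie on exactly one line. In the proofs, communities are points and types are lines. The picture in the introduction is the dual one. The uniform profile on the lines of a plane has $\mu_i=1/w$ and value $w$.

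We write $t_+=\max(t,0)$, and $\mathbb E[Z;\mathcal A]$ for the expectation of $Z$ times the indicator of $\mathcal A$. Vector norms are Euclidean. For graphs, asymptotic notation refers to $n\to\infty$ with $k$ fixed. For profiles it refers to $q\to\infty$, and all implied constants are absolute.

## 3 Problem definition

We start from the problem of Galbrun et al (2014) for graphs without labels.

**Problem 1 (CoDe)** Given $G$ and $k$, choose edge-disjoint subgraphs $H_i=(U_i,F_i)$, $i\in[k]$, that maximize the *score* $\sum_i d(H_i)$. □

Once the sets $U_i$ are chosen, it is best to give each edge to a smallest set that contains it. We assume this assignment from now on. On pseudo-random graphs CoDe then reduces to a problem that involves no graph.

**Problem 2 (Profile)** Given $k$, find $c_k=\max_p\operatorname{val}(p)$ and the profiles that attain it. □

**Observation 1** *Fix any $k\geq1$.*

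1. *In a pseudo-random sequence, a solution with profile $p$ has score $(\operatorname{val}(p)+o(1))\bar d$, uniformly over all solutions. The optimum is $(c_k+o(1))\bar d$.*
2. *Every graph with a subgraph of density $d^*$ has optimum at least $(c_k-o(1))d^*$, as $d^*\to\infty$.*

*Proof* Let $V_x$ be the set of vertices of type $x$. The score is
$$\sum_{x,y}\mathbf 1_{V_x}^{\top}A\mathbf 1_{V_y}\max_{i\in x\cap y}\frac1{|U_i|},$$
summed over the types that occur. Replacing $A$ by $\frac{\bar d}nJ$ gives $\bar d\operatorname{val}(p)$. This changes each of the at most $4^k$ terms by at most $\|A-\frac{\bar d}nJ\|$, because $V_x,V_y\subseteq U_i$. Every profile can be approximated as $n\to\infty$, which proves the first claim.

For the second, let the subgraph have $m>d^*$ vertices. Map an optimal solution for $K_m$ onto it by a random bijection. Each pair becomes an edge of the subgraph with probability $d^*/(m-1)$. □

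So $c_k$ is both the limiting score per unit of degree in a random graph and a gain that is available inside any dense region. Our first result describes all profiles whose value is near that of a plane.

**Theorem 1** *There are absolute constants $\gamma,C,q_0>0$ with the following property. Let $q\ge q_0$ be an integer and let $1\le D\le\gamma q$. If $\operatorname{val}(p)\ge w-D/q^2$, then there is a plane of order $q$ such that*
$$\Pr(X\text{ is not a line})\le CD/q^2 .$$
*In particular, if no plane of order $q$ exists, then $c_k<w-\gamma/q$.*

The linear dependence on $D$ is best possible. Take a random line of a plane and, with probability $\tau$, delete a random point from it. The resulting profile has mass $\tau$ on sets of size $q$, and its value is at least $w(1-\tau/r)\ge w-\tau$.

To describe the optimum, mark a line $x_0$ of a plane and a point $i_0\in x_0$. The *flagged profile* with weights $\pi=(\pi_0,\pi_1,\pi_2)$ gives mass $\pi_0$ to $x_0$, mass $\pi_1$ to each of the other $q$ lines through $i_0$, and mass $\pi_2$ to each of the remaining $q^2$ lines. For $\pi\ge0$ with $\pi_0+q\pi_1+q^2\pi_2=1$, and with $0/0=0$, put
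$$f(\pi)=r-\frac{q\pi_0^2}{\pi_0+q\pi_2}-\frac{q^2(\pi_1^2+q\pi_2^2)}{\pi_1+q\pi_2}.$$

**Theorem 2** *Let $q$ be sufficiently large and suppose that a plane of order $q$ exists. Then $f$ has a unique maximizer $\pi^*$, and the optimal profiles are exactly the flagged profiles with weights $\pi^*$, over all planes of order $q$. Moreover,*
$$c_k=f(\pi^*)=q+\frac1{q+1}+\frac1{4q^2}+O(q^{-3}),\qquad k\pi^*=(\tfrac12,1,1)+O(q^{-1/2}).$$

Observation 1 and compactness carry both theorems over to graphs.

**Corollary 1** *Fix a sufficiently large integer $q$, let $k=q^2+q+1$, and consider a pseudo-random sequence.*

1. *If a plane of order $q$ exists, every solution within $o(\bar d)$ of the optimum has a profile within $o(1)$ of a flagged profile with weights $\pi^*$.*
2. *If none exists, the optimum is at most $(w-\gamma/q+o(1))\bar d$.*
3. *Let $1\le D\le\gamma q/2$ and let $n$ be large. In every solution of score at least $(w-D/q^2)\bar d$, the types of all but $2CDn/q^2$ vertices are lines of one plane.*

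The first case covers all large prime powers. The second covers all large $q\equiv1,2\pmod 4$ that are not sums of two squares (Bruck and Ryser, 1949).

Galbrun et al also require, in labeled graphs, that each community be described by labels. This only removes solutions, so statements 2 and 3 remain true. It need not remove the planes. Suppose that each vertex has one label, every label occurs $o(n)$ times, and communities are described by disjunctions. Then every profile can be approximated by giving types to whole label classes, and statement 1 holds as well.

## 4 Analysis

We first treat families of sets without weights. We then extract such a family from any good profile, which proves Theorem 1. Finally we optimize the weights, which proves Theorem 2.

### 4.1 Interlude: unweighted families

For a family $\mathcal B$ of $r$-subsets of $[k]$, define the *defects*
$$\operatorname{def}(x)=\sum_{y\in\mathcal B\setminus\{x\}}\bigl||x\cap y|-1\bigr|,\qquad \operatorname{def}(\mathcal B)=\sum_{x\in\mathcal B}\operatorname{def}(x).$$

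**Theorem 3** *Let $q\ge2$ be an integer. If $|\mathcal B|\ge k-q/200$ and $\operatorname{def}(\mathcal B)\le q^2/20000$, then there is a plane of order $q$ whose lines include all but at most $100\operatorname{def}(\mathcal B)/q$ members of $\mathcal B$.*

*Proof* Let $\zeta=1/100$. Delete the members with $\operatorname{def}(x)>\zeta q$, of which there are at most $100\operatorname{def}(\mathcal B)/q\le q/200$. The remaining family, again called $\mathcal B$, satisfies
$$|\mathcal B|\ge k-\zeta q,\qquad \operatorname{def}(x)\le\zeta q,\qquad \operatorname{def}(\mathcal B)\le\zeta q^2 .$$
We show that it extends to a plane.

**Most points of a member have full degree.** Fix $x\in\mathcal B$. For $i\in x$, let $\mathcal B_i$ consist of the members that meet $x$ exactly in $i$. Then $\sum_{i\in x}|\mathcal B_i|\ge qr-2\zeta q$. Each member of $\mathcal B_i$ contains $q$ of the $q^2$ points outside $x$. By inclusion–exclusion,
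$$q|\mathcal B_i|-q^2\le\sum_{\{y,y'\}\subseteq\mathcal B_i}(|y\cap y'|-1).$$
Hence $\sum_i(|\mathcal B_i|-q)_+\le\zeta q$, and so $\sum_i(q-|\mathcal B_i|)_+\le3\zeta q$. Thus $|\mathcal B_i|\ge q$ for all but $3\zeta q$ points $i\in x$.

**No two members share two points.** Call a member *fat* if it shares at least two points with another member, and call the points of such an intersection *doubled*. There are at most $\operatorname{def}(\mathcal B)\le\zeta q^2$ doubled points.

Suppose that $x$ is fat, with $|x\cap y|\ge2$. Then $\operatorname{def}(x)\ge1$, so $q\ge100$. Discard the following points $i\in x$:

- those with $|\mathcal B_i|<q$, at most $3\zeta q$ in number;
- those in $y$, at most $2\zeta q$;
- those for which some member of $\mathcal B_i$ does not meet $y$ in exactly one point, at most $\zeta q$.

At least $0.94q$ points remain. For each of them, the $q$ or more members of $\mathcal B_i$ all meet $y\setminus x$, which has at most $q-1$ points. Two of these members therefore share a point other than $i$. So $i$ is doubled, and $\mathcal B_i$ contains a fat member.

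It follows that every fat member has at least $0.94q$ doubled points. Since the families $\mathcal B_i$ are disjoint, there are also at least $0.94q$ fat members. Take $m=\lceil q/2\rceil$ of them. Together they contain at least
$$0.94qm-\binom m2-\frac{\operatorname{def}(\mathcal B)}2>\frac{q^2}3$$
doubled points, a contradiction.

**Any two members meet.** Given $x$, choose $i\in x$ with $|\mathcal B_i|\ge q$. Then $x$ and $q$ members of $\mathcal B_i$ partition the points other than $i$. A member that avoids $i$ has $r$ points, at most one in each of these $r$ sets. Hence it meets $x$.

**Completion.** This step is classical (Vanstone, 1973; Dow, 1983). Let $|\mathcal B|=N=k-m$, and let $g_i\le r$ be the number of members through $i$. We have $\sum_i g_i=Nr$ and $\sum_i g_i(g_i-1)=N(N-1)$. For $e_i=r-g_i$ these identities become
$$\sum_ie_i=mr,\qquad\sum_ie_i(e_i-1)=m(m-1).$$
In particular $m\ge0$, and if $1\le m\le r$, some point has $e_i=1$. Let $y$ consist of this point $i$ and the $q$ points that lie on no member through $i$. Members through $i$ meet $y$ only in $i$. Any other member meets the $q$ members through $i$ in $q$ distinct points, so exactly one of its points is in $y$. We may therefore add $y$ to the family. Repeating until $m=0$ gives all points degree $r$, and the family is then a plane. □

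We also need a simple fact of the kind proved by Erdős and Lovász (1975).

**Lemma 1** *In a plane of order $q$:*

1. *an $r$-set that is not a line misses at least $q-1$ lines;*
2. *a set of $q+O(1)$ points that misses $O(q)$ lines differs from some line in $O(1)$ points.*

*Proof* Suppose that $S$ meets a line $x$ in $z$ points. Each point of $x\setminus S$ is on $q$ further lines, and at most $|S|-z$ of them meet $S$. So $S$ misses at least $(r-z)(q-|S|+z)$ lines. For the first claim, choose $x$ with $2\le z\le q$.

For the second, sum over all lines. We have $\sum(z-1)_+=|S|r-k+O(q)=O(q)$, while $\sum z(z-1)=|S|(|S|-1)$. So some line has $z=\Omega(q)$, and the bound above gives $r-z=O(1)$. □

### 4.2 Near-optimal profiles

Write $\mu_i=(1+\varepsilon_i)/w$ and $R=\sum_i\mu_i=\mathbb E|X|$. For types $x,y$ with $z=|x\cap y|$, put
$$\kappa(x,y)=(z-1)\Bigl(1-\frac z{\sqrt{|x||y|}}\Bigr)\ \text{ if }z\ge2,\qquad \kappa(x,y)=0\ \text{ otherwise}.$$
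This quantity is nonnegative. For a type $x$, let
$$s(x)=\sum_{i\in x}\varepsilon_i,\quad u(x)=\Pr(x\cap Y=\emptyset),\quad W(x)=\mathbb E(|x\cap Y|-1)_+,\quad \kappa(x)=\mathbb E\,\kappa(x,Y).$$
Let $u$, $W$ and $\kappa$ be the expectations of $u(X)$, $W(X)$ and $\kappa(X)$. Computing $\mathbb E|x\cap Y|$ in two ways gives
$$|x|+s(x)=w\bigl(1-u(x)+W(x)\bigr).\tag{1}$$
Finally, for $i\ne j$ let $m_{ij}=\mathbb E[|X|^{-1/2};\,i,j\in X]$, and let $\bar m$ be the mean of these $k(k-1)$ numbers. Sums over $i\ne j$ run over ordered pairs.

The next proposition is proved in the appendix. It holds for any large integer $k=q^2+q+1$, even if $q$ is not an integer.

**Proposition 1** *For large $q$, every profile has value at most $w+O(q^{-2})$. There is an absolute constant $\gamma_0>0$ such that if $\operatorname{val}(p)\ge w-D/q^2$ with $1\le D\le\gamma_0q$, then $\|\varepsilon\|\le1/100$ and*
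$$\|\varepsilon\|^2=O(D/q),\qquad R=r+O(D/q^2),\qquad W=q/k+O(D/q^3),$$
$$u+\kappa+\sum_{i\ne j}(m_{ij}-\bar m)^2=O(D/q^3),\qquad \bar m\ge(1-o(1))q^{-5/2}.$$

For the rest of this subsection, $q$ is a large integer and $p$ satisfies the hypothesis of Theorem 1. The constant $\gamma\le\gamma_0$ is chosen last, and no implied constant depends on it. Call a type $x$ *regular* if
$$|x|=r,\qquad|s(x)|\le\frac1{10},\qquad\kappa(x)\le\frac1{50q}.$$

**Lemma 2** *The types that are not regular have total mass $O(D/q^2)$.*

*Proof* We first show that three classes of types have mass $O(D/q^2)$.

(a) *Types with $|x|\le r$ and $|s(x)|>1/10$.* Let $\mathcal A$ be the set of such types with one fixed sign of $s(x)$. Put $\sigma=\mathbb E[|s(X)|;X\in\mathcal A]$, so that $p(\mathcal A)\le10\sigma$. Put $\nu_i=\Pr(X\in\mathcal A,\ i\in X)$. Then $\sigma=|\langle\varepsilon,\nu\rangle|$, and
$$\|\nu\|^2=\mathbb E[|X\cap Y|;X,Y\in\mathcal A]\le p(\mathcal A)^2+\mathbb E[W(X);X\in\mathcal A].$$
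On $\mathcal A$, identity (1) gives $W(x)\le u(x)+11|s(x)|/w$. Hence
$$\sigma^2\le\|\varepsilon\|^2\,(100\sigma^2+u+11\sigma/w).$$
By Proposition 1, $\sigma^2=O(D^2/q^4+\sigma D/q^2)$, and so $\sigma=O(D/q^2)$.

(b) *Types with $u(x)>1/(10q)$ or $\kappa(x)>1/(50q)$.* Here Markov's inequality suffices.

(c) *Types with $|x|\le r$ that contain more than $q^2/10$ low pairs.* We call an ordered pair *low* if $m_{ij}<0.9\bar m$. There are $O(D/(q^3\bar m^2))$ low pairs, so their $m_{ij}$ sum to $O(D/\sqrt q)$. A type in this class contributes at least $p(x)q^2/(10\sqrt r)$ to that sum, which gives the bound.

Now let $|x|\le r$, with $x$ in none of the three classes. By (1), $|x|>q-1$, so $|x|\ge q$. Since $\kappa(x)\ge0$,
$$W(x)\ge\frac1{\sqrt{|x|}}\sum_{i\ne j\in x}m_{ij}\ge\frac{\bigl(q(q-1)-q^2/10\bigr)\,0.9\,\bar m}{\sqrt r}\ge\frac{0.8}q .$$
Using (1) again, $|x|\ge w(1+0.7/q)-0.1>q$. So $|x|=r$, and $x$ is regular.

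It remains to bound the mass of the types larger than $r$. By (1), $r-|x|\le1+wu(x)+s(x)$. Together with the bound on $\sigma$ in (a), this gives
$$\mathbb E(r-|X|)_+\le1.1\Pr(|X|<r)+wu+O(D/q^2)=O(D/q^2).$$
Therefore $\Pr(|X|>r)\le R-r+\mathbb E(r-|X|)_+=O(D/q^2)$. □

We cannot yet apply Theorem 3, because the mass may be spread over a great many nearly identical types. We choose representatives by a weighted form of the random-order proof of the Caro–Wei bound (Caro, 1979; Wei, 1981).

*Proof of Theorem 1* Say that $y$ is *close* to $x$ if $|x\cap y|>r/2$, and let $b(x)$ be the mass of the types close to $x$.

Let $|x|=r$, let $y$ be any type, and put $z=|x\cap y|$. Since $|y|\ge z$,
$$\kappa(x,y)\ge(z-1)_+\bigl(1-\sqrt{z/r}\bigr)\ge\frac{(z-1)_+(r-z)}{2r}.$$
If $y$ is not close to $x$, this gives $(z-1)_+\le4\kappa(x,y)$. If it is close, it gives $|(z-1)-q|=r-z\le5\kappa(x,y)$. Hence
$$|W(x)-q\,b(x)|\le5\kappa(x).$$
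For regular $x$, identity (1) gives $W(x)\ge(0.9-o(1))/q$. We obtain
$$b(x)\ge\frac1{2k}\ \text{ for regular }x,\qquad \mathbb E[b(X);X\text{ regular}]\le\frac{W+5\kappa}q=\frac{1+O(D/q^2)}k .$$

Give each type $y$ in the support of $p$ an independent exponential clock of rate $p(y)$. Let $\mathcal B$ consist of the regular types whose clock rings first among the types close to them. A regular type $x$ is selected with probability $p(x)/b(x)\le2kp(x)$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb E|\mathcal B|\ge\frac{\Pr(X\text{ regular})^2}{\mathbb E[b(X);X\text{ regular}]}\ge k-O(D).$$

Two distinct close types are never both selected. Suppose that regular types $x,y$ are not close. If both are selected and $x$ rings first, then $x$ is first among all types close to $x$ or to $y$, and after that $y$ is first among the types close to $y$. By memorylessness, this has probability at most $\frac{p(x)}{b(x)}\cdot\frac{p(y)}{b(y)}$. So both are selected with probability at most $8k^2p(x)p(y)$. It follows that
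$$\mathbb E\operatorname{def}(\mathcal B)\le8k^2(u+4\kappa)=O(Dq),\qquad \mathbb E\sum_{x\in\mathcal B}u(x)\le2ku=O(D/q).$$

To get these three bounds in a single outcome, note that always $|\mathcal B|\le k+\operatorname{def}(\mathcal B)/q$. Indeed, write the matrix $(|x\cap y|)_{x,y\in\mathcal B}$ as $qI+J+Q$. Its rank is at most $k$, so $Q$ has at least $|\mathcal B|-k$ eigenvalues that are at most $-q$. The absolute eigenvalues of $Q$ sum to at most the sum of its absolute entries, which is $\operatorname{def}(\mathcal B)$.

Thus the three variables
$$k-|\mathcal B|+\frac{\operatorname{def}(\mathcal B)}q,\qquad\frac{\operatorname{def}(\mathcal B)}q,\qquad q\sum_{x\in\mathcal B}u(x)$$
are nonnegative and have expectation $O(D)$. Fix an outcome in which their sum is $O(D)$.

If $\gamma$ is small enough, Theorem 3 applies and gives a plane with all but $O(D)$ of its lines in $\mathcal B$. By Lemma 1, again for small $\gamma$, an $r$-set that is not a line is disjoint from at least $q/2$ members of $\mathcal B$. Hence
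$$\frac q2\,\Pr(|Y|=r,\ Y\text{ is not a line})\le\sum_{x\in\mathcal B}u(x)=O(D/q).$$
Lemma 2 bounds the mass of the types of other sizes. The last claim of the theorem is the case $D=\gamma q$. □

### 4.3 Optimal profiles

We now prove Theorem 2. Let $p$ be an optimal profile. Number the communities so that $\mu_1\le\dots\le\mu_k$, and put
$$a_i=\Pr(\min(X\cap Y)=i),\qquad\delta_i=\mu_i^2-a_i,\qquad\text{so that}\quad\operatorname{val}(p)=\sum_i\frac{a_i}{\mu_i}.\tag{2}$$

Since a plane exists, $\operatorname{val}(p)\ge w$, and we may take $D=1$ in Theorem 1 and Proposition 1. Fix the plane given by Theorem 1. Let $M$ be its point–line incidence matrix, so that $MM^\top=M^\top M=qI+J$. For each line $x$, write $p(x)=(1+\eta_x)/k$.

Let $\nu_i=\Pr(i\in X,\ X\text{ is not a line})$. Each $\nu_i$ is $O(q^{-2})$, and their sum is $R-r\Pr(X\text{ is a line})=O(1/q)$. So $\|\nu\|^2=O(q^{-3})$. Hence $M\eta=r\varepsilon-k\nu$ has norm $O(\sqrt q)$, and
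$$\|\eta\|=O(1).$$
In particular, every line has mass $O(q^{-2})$, and all but $O(1)$ lines have mass at least $1/(2k)$.

**Only lines have positive mass.** Keep the numbering fixed and regard $\sum_ia_i/\mu_i$ as a function of the profile. It is smooth near $p$, never exceeds the value, and equals the value at $p$. So $p$ maximizes it. Its partial derivative with respect to $p(y)$ is
$$\Psi(y)=2\varphi(y)-\sum_{i\in y}\frac{a_i}{\mu_i^2},\qquad\text{where}\quad\varphi(y)=\mathbb E\max_{i\in y\cap Y}\frac1{\mu_i}.$$
Every type in the support maximizes $\Psi$, and the maximum equals $\mathbb E\Psi(X)=\operatorname{val}(p)\ge w$.

A pair $(X,Y)$ counted by $\delta_i$ has two common points. So either $X$ and $Y$ are the same line, or one of them is not a line. Thus $\delta_i=O(q^{-3})$ and $a_i/\mu_i^2=1-O(1/q)$.

Let $y$ be in the support. From $\varphi(y)\le|y|$ and $\Psi(y)\ge w$ we get $|y|\ge q-O(1)$. We also have
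$$\varphi(y)\le w(1-u(y))+\sum_{i\in y}\mu_i\Bigl(\frac1{\mu_i}-w\Bigr)_+\le w(1-u(y))+\sqrt{|y|}\,\|\varepsilon\| .$$
Hence $(1-O(1/q))|y|+2wu(y)\le w+O(\sqrt{|y|/q})$. It follows that $|y|=q+O(1)$ and $u(y)=O(1/q)$, so $y$ misses $O(q)$ lines. By Lemma 1 there is a line $x$ for which $S^-=x\setminus y$ and $S^+=y\setminus x$ have size $O(1)$.

We compare $\varphi(x)$ with $\varphi(y)$. We may ignore the outcomes in which $Y$ is not a line, equals $x$, or is a line meeting both $S^-$ and $S^+$. They have probability $O(q^{-2})$ and contribute $O(1/q)$. In the other outcomes, $Y$ meets $x$ in a single point $i$.

- If $i\in S^-$, then $Y$ misses $y$. These outcomes contribute $|S^-|+o(1)$ to $\varphi(x)-\varphi(y)$.
- If $i\notin S^-$, the two maxima agree unless $Y$ meets $S^+$. That has probability $O(1/q)$, and the maxima then differ by $O(w\|\varepsilon\|)=O(\sqrt q)$.

So $\varphi(x)-\varphi(y)=|S^-|+o(1)$, and
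$$\Psi(x)-\Psi(y)=|S^-|+|S^+|+o(1).$$
As $y$ maximizes $\Psi$, we conclude that $y=x$.

**The value of a weighted plane.** Every profile supported on the lines, with its communities sorted by size, satisfies
$$\operatorname{val}(p)=r-\sum_x\ \sum_{i\in x,\ i\ne\min x}\frac{p(x)^2}{\mu_i}.\tag{3}$$
For such a profile $\sum_x\eta_x=0$ and $\varepsilon=M\eta/r$. Consequently $s(x)=q\eta_x/r$ and $r\|\varepsilon\|^2\le\|\eta\|^2$.

Write $1/(1+t)=1-t+g(t)$, where $g(t)=t^2/(1+t)$. Put $e_x=\min_{i\in x}\varepsilon_i$ and $G_x=\sum_{i\in x}g(\varepsilon_i)-g(e_x)$. Then (3) reads
$$rk\,(r-\operatorname{val}(p))=\sum_x(1+\eta_x)^2\Bigl(q-\frac qr\eta_x+e_x+G_x\Bigr).$$
Since $rk(r-w)=qk$, we get
$$rk\,(\operatorname{val}(p)-w)=-q\|\eta\|^2-\sum_xe_x+\rho(\eta),$$
where
$$\rho(\eta)=\frac qr\sum_x(2\eta_x^2+\eta_x^3)-\sum_x(2\eta_x+\eta_x^2)e_x-\sum_x(1+\eta_x)^2G_x .$$

On any ball $\|\eta\|=O(1)$, the function $\rho$ is Lipschitz with constant $O(1)$. To see this, note that $\|e-e'\|^2\le r\|\varepsilon-\varepsilon'\|^2\le\|\eta-\eta'\|^2$. Also $|g(t)-g(t')|=O((|t|+|t'|)|t-t'|)$ for small $t,t'$, so Cauchy–Schwarz gives $\sum_x|G_x-G'_x|=O(\|\eta-\eta'\|)$. Since $\rho(0)=0$, we also have $\rho=O(1)$ on the ball.

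Let $n_i$ be the number of lines $x$ with $\min x=i$. Then $n_1=r$, every other $n_i$ is at most $q$, and $\sum_{i\ge2}n_i=q^2$. With $\mathbf n=(n_i)$, put
$$\Lambda=\sum_{i\ge2}n_i(q-n_i)\ge0,\qquad\xi=\frac{M^\top(\mathbf n-\mathbf 1)}{2qr}.$$
We have $\sum_xe_x=\langle\mathbf n,\varepsilon\rangle=2q\langle\xi,\eta\rangle$ and $4qr^2\|\xi\|^2=\|\mathbf n-\mathbf 1\|^2=q^3+q-\Lambda$. Completing the square gives
$$rk\,(\operatorname{val}(p)-w)=\frac{q^3+q-\Lambda}{4r^2}-q\|\eta+\xi\|^2+\rho(\eta).\tag{4}$$

For comparison, take any line $x_0$ and any point $i_0\in x_0$. Let $\mathbf n^\circ$ equal $r$ at $i_0$, $q$ at the other points of $x_0$, and $0$ elsewhere. Put $\eta^\circ=-M^\top(\mathbf n^\circ-\mathbf 1)/(2qr)$. Its entries are $-q/(2r)$ on $x_0$, zero on the other lines through $i_0$, and $1/(2qr)$ on the remaining lines.

The profile given by $\eta^\circ$ has $\varepsilon^\circ=-(\mathbf n^\circ-\mathbf 1)/(2r^2)$, so its own vector $\mathbf n$ is $\mathbf n^\circ$, up to the numbering. For this profile both $\Lambda$ and $\eta+\xi$ vanish. Therefore (4) gives
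$$c_k=w+\frac{q/4+O(1)}{rk}=w+\frac1{4q^2}+O(q^{-3}),$$
and the optimal profile satisfies, for every choice of $i_0\in x_0$,
$$\frac\Lambda{4r^2}+q\|\eta+\xi\|^2\le\rho(\eta)-\rho(\eta^\circ)=O(\|\eta-\eta^\circ\|).\tag{5}$$

**The $r$ smallest communities form a line.** Let $S=\{i:n_i\ge q/2\}$. Then
$$\sum_{i\notin S}n_i+\sum_{i\in S\setminus\{1\}}(q-n_i)\le\frac{2\Lambda}q.\tag{6}$$
So $S$ misses at most $2\Lambda/q$ lines, and $\bigl||S|-r\bigr|\le2\Lambda/q^2$.

We use (5) twice. Its right side is $O(1)$, so $\Lambda=O(q^2)$ and $\|\eta+\xi\|=O(q^{-1/2})$. By Lemma 1, $S$ differs from some line $x_0$ in $O(1)$ points. Define $\mathbf n^\circ$ and $\eta^\circ$ from this line and any of its points. By (6), $\|\mathbf n-\mathbf n^\circ\|=O(q)$. Hence $\|\xi+\eta^\circ\|=O(q^{-1/2})$, and
$$\|\eta-\eta^\circ\|=O(q^{-1/2}).\tag{7}$$

Now (5) improves to $\Lambda=O(q^{3/2})$ and $\|\eta+\xi\|=O(q^{-3/4})$. So $|S|=r$, and $S$ misses only $O(\sqrt q)$ lines. By Lemma 1 it is a line, necessarily $x_0$. Finally,
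$$\varepsilon=-\frac{\mathbf n-\mathbf 1}{2r^2}+\frac{M(\eta+\xi)}r,$$
and the last term has norm $O(q^{-5/4})$. By (6), $\varepsilon_i=-(\frac12+o(1))/q$ on $x_0$, and $\varepsilon_i=o(1/q)$ elsewhere. Thus $x_0=\{1,\dots,r\}$.

**The weights.** Put $i_0=1$. Let $\pi_0,\pi_1,\pi_2$ be the average masses of the three classes of lines determined by $i_0$ and $x_0$. Call the $q^2$ points outside $x_0$ *outer*. The pairs $(x,i)$ in (3) fall into three groups.

| Lines | Points | Number of pairs | Mean of $p(x)$ | Mean of $\mu_i$ |
|---|---|---|---|---|
| $x_0$ | $x_0\setminus\{i_0\}$ | $q$ | $\pi_0$ | $\pi_0+q\pi_2$ |
| others through $i_0$ | outer | $q^2$ | $\pi_1$ | $\pi_1+q\pi_2$ |
| not through $i_0$ | outer | $q^3$ | $\pi_2$ | $\pi_1+q\pi_2$ |

Cauchy–Schwarz within each group gives $\operatorname{val}(p)\le f(\pi)$. Conversely, a flagged profile with any weights $\pi'$, in any plane, has value at least $f(\pi')$. Indeed, omitting a point other than $\min x$ in (3) can only increase the sum. Hence $c_k=\max f$, and equality holds in each group.

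Equality in the third group means that $p(x)/\mu_i$ is the same positive number for all its pairs. These pairs form a connected bipartite graph. So $p(x)=\pi_2$ for every line avoiding $i_0$, and $\mu_i$ is constant on the outer points. Each outer point lies on one line through $i_0$ and on $q$ other lines, so the lines of the second class all have mass $\pi_1$. Thus $p$ is a flagged profile, and (7) gives the stated estimate of its weights.

It remains to show that the maximizer is unique. Every maximizer defines an optimal profile, whose support has $k-O(1)$ members, so it has $\pi_2>0$. The function $(a,b)\mapsto a^2/b$ is convex, and it is affine along a segment only if $a/b$ is constant there. So two maximizers have the same ratios $\pi_0:\pi_2$ and $\pi_1:\pi_2$, and they coincide. This proves Theorem 2. □

## 5 Related work

**Dense overlapping communities.** The objective studied here is due to Galbrun et al (2014), who give greedy algorithms and evaluate them on real networks. Later formulations control overlap by a Jaccard constraint (Balalau et al, 2015) or by a distance term (Galbrun et al, 2016; Dondi et al, 2021). These works concern computation, whereas we describe the solutions themselves. The corresponding question for modularity was raised by Guimerà et al (2004), and McDiarmid and Skerman (2020) showed that the modularity of a random graph vanishes as its degree grows.

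**Decompositions of complete graphs.** Sums of graph parameters over decompositions of $K_n$ into $k$ parts were studied by Füredi et al (2005). The work closest to ours is that of Caro and Tuza (2025), who treat the sum of maximum average degrees. This sum is the optimum of CoDe on $K_n$. They show that it is less than $\sqrt k\,n$, that the factor $\sqrt k$ is asymptotically correct as $k$ grows, and they solve the case $k=2$.

In our notation their general estimate is $c_k=(1-o(1))\sqrt k$. Proposition 1 lowers the upper bound to $\sqrt k-\frac12+O(k^{-1/2})$. Theorem 2 determines $c_k$ and its extremal structures for infinitely many $k$. Theorem 1 shows that planes, a standard source of constructions in this area, are also necessary for large $k=q^2+q+1$.

**Intersecting families.** Füredi (1981) proved that an intersecting $r$-uniform family either is a projective plane or has a point in at least a $1/(r-1)$ fraction of its members. Planes are likewise extremal for covering pairs by $q^2+q+1$ sets (Füredi, 1990) and for the load of quorum systems (Naor and Wool, 1998). In our terms, these results assume that every two types meet, and they bound the largest $\mu_i$. CoDe allows uncovered pairs and rewards each community according to its own size. This is why its optimum is unbalanced.

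**Embedding in planes.** A sufficiently large family of $r$-subsets of $[k]$ that pairwise meet in exactly one point extends to a plane (Vanstone, 1973; Dow, 1983; Metsch, 1991). He et al (2019) use such theorems to prove stability for graphs without 4-cycles. The embedding theorems allow more missing lines than Theorem 3, but no wrong intersections. Deleting one set for each wrong intersection makes them applicable to a defect of order $q$. Theorem 3 reaches a defect of order $q^2$, and this is what gives the margin $\gamma/q$ in Theorem 1.

## 6 Conclusions and future work

We studied the total density of $k$ edge-disjoint communities in pseudo-random graphs, for fixed $k=q^2+q+1$ with $q$ large. When a projective plane of order $q$ exists, the optimal solutions converge to planes with three explicit weights. When none exists, the optimum is smaller by a definite margin.

An optimal solution on a random graph can therefore cover almost every edge, put almost every vertex in $q+1$ communities, and score about $\sqrt k$ times the average degree. None of these features is, by itself, evidence of community structure. By Observation 1, a natural baseline for the score is $c_k$ times the density of the densest subgraph.

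Our results have clear limits. We did not compute $q_0$, so Theorems 1 and 2 say nothing about particular small orders such as $12$. They concern the objective, and not the output of any particular heuristic. For $k$ not of the form $q^2+q+1$ we prove only an upper bound on $c_k$. It would be interesting to know whether $c_k=\sqrt k-O(1)$ for all $k$, and what replaces the planes when $k$ grows with the degree.

## References

Balalau OD, Bonchi F, Chan THH, Gullo F, Sozio M (2015) Finding subgraphs with maximum total density and limited overlap. In: ACM International Conference on Web Search and Data Mining (WSDM'15), pp 379–388

Bruck RH, Ryser HJ (1949) The nonexistence of certain finite projective planes. Canadian Journal of Mathematics 1:88–93

Caro Y (1979) New results on the independence number. Technical report, Tel Aviv University

Caro Y, Tuza Z (2025) Nordhaus–Gaddum-type theorems for maximum average degree. arXiv:2505.04929

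Dondi R, Hosseinzadeh MM, Mauri G, Zoppis I (2021) Top-k overlapping densest subgraphs: approximation algorithms and computational complexity. Journal of Combinatorial Optimization 41:80–104

Dow S (1983) An improved bound for extending partial projective planes. Discrete Mathematics 45:199–207

Erdős P, Lovász L (1975) Problems and results on 3-chromatic hypergraphs and some related questions. In: Infinite and Finite Sets, North-Holland, pp 609–627

Füredi Z (1981) Maximum degree and fractional matchings in uniform hypergraphs. Combinatorica 1:155–162

Füredi Z (1990) Covering pairs by $q^2+q+1$ sets. Journal of Combinatorial Theory, Series A 54:248–271

Füredi Z, Kostochka AV, Škrekovski R, Stiebitz M, West DB (2005) Nordhaus–Gaddum-type theorems for decompositions into many parts. Journal of Graph Theory 50:273–292

Galbrun E, Gionis A, Tatti N (2014) Overlapping community detection in labeled graphs. Data Mining and Knowledge Discovery 28:1586–1610

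Galbrun E, Gionis A, Tatti N (2016) Top-k overlapping densest subgraphs. Data Mining and Knowledge Discovery 30:1134–1165

Guimerà R, Sales-Pardo M, Amaral LAN (2004) Modularity from fluctuations in random graphs and complex networks. Physical Review E 70:025101

He J, Ma J, Yang T (2019) Some exact results on 4-cycles: stability and supersaturation. arXiv:1912.00986

Lei J, Rinaldo A (2015) Consistency of spectral clustering in stochastic block models. Annals of Statistics 43:215–237

McDiarmid C, Skerman F (2020) Modularity of Erdős–Rényi random graphs. Random Structures and Algorithms 57:211–243

Metsch K (1991) Linear Spaces with Few Lines. Lecture Notes in Mathematics, vol 1490, Springer

Naor M, Wool A (1998) The load, capacity, and availability of quorum systems. SIAM Journal on Computing 27:423–447

Vanstone SA (1973) The extendibility of $(r,1)$-designs. In: Third Manitoba Conference on Numerical Mathematics, pp 409–418

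Wei VK (1981) A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories

## Good profiles have nearly equal communities

Here we prove Proposition 1. Sort the communities by size and define $a_i$ and $\delta_i$ as in (2), reading $a_i/\mu_i$ as $0$ when $\mu_i=0$. Then $\sum_ia_i=1-u$. Put
$$R_j=\sum_{i\le j}\mu_i,\qquad W_j=\sum_{i\le j}\delta_i=\mathbb E\bigl(|X\cap Y\cap[j]|-1\bigr)_+,$$
so that $R_k=R$ and $W_k=W$. Define
$$\alpha=\frac{3q+2}{rk},\qquad\beta=\frac{q(2q+1)}{rk^2},\qquad\Delta=W-\alpha(R-1)+\beta k .$$
Note that $\alpha q-\beta k=q/k$.

**Lemma 3** *For every $j\in[k]$ we have $W_j\ge\alpha(R_j-1)-\beta j$. In particular $\Delta\ge0$. If $R>1$, then*
$$\Delta\ge\kappa+\sum_{i\ne j}(m_{ij}-\bar m)^2\qquad\text{and}\qquad\bar m\ge\frac{\sqrt R\,(R-1)}{k(k-1)}.$$

*Proof* Suppose that $R>1$. By the definitions,
$$W=\kappa+\sum_{i\ne j}m_{ij}^2=\kappa+\sum_{i\ne j}(m_{ij}-\bar m)^2+k(k-1)\bar m^2 .$$
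The function $t^{3/2}-t^{1/2}$ is convex on $[0,\infty)$, so
$$k(k-1)\bar m=\mathbb E\bigl[\sqrt{|X|}\,(|X|-1)\bigr]\ge\sqrt R\,(R-1).$$
If $R_j>1$, then $j\geq2$, and the same argument for $X\cap[j]$ gives $W_j\ge R_j(R_j-1)^2/(j(j-1))$.

Put $L=R_j-1$ and $\lambda=q/k$. Using $j\le k$, and then the inequality of arithmetic and geometric means,
$$\frac{L^3+L^2}{j(j-1)}\ge\frac k{k-1}\Bigl(\frac{L^3}{j^2}+\frac{L^2}{jk}\Bigr)\ge\frac k{k-1}\Bigl(3\lambda^2L-2\lambda^3j+\frac{2\lambda L-\lambda^2j}k\Bigr)=\alpha L-\beta j .$$
This proves the first claim when $R_j>1$, and it is trivial otherwise. The case $j=k$ gives the bound on $\Delta$. □

*Proof of Proposition 1* Let
$$t=\frac{1-\beta w^2}{2/w-\alpha}=\Bigl(\frac12+o(1)\Bigr)q,\qquad v(\mu)=\min\Bigl\{\Bigl(\frac1\mu-t\Bigr)_+,\ w-t+4\Bigr\},$$
with $v(0)=w-t+4$. The numbers $v_i=v(\mu_i)$ are nonnegative and nonincreasing. For every $i$,
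$$\frac{a_i}{\mu_i}\le ta_i+\mu_i(1-t\mu_i)_+-v_i\delta_i .$$
Put $v_{k+1}=0$. Summation by parts and Lemma 3 give
$$\sum_iv_i\delta_i=\sum_j(v_j-v_{j+1})W_j\ge\sum_iv_i(\alpha\mu_i-\beta)-\alpha v_1+v_k\Delta .$$
With $T(\mu)=\mu(1-t\mu)_+-v(\mu)(\alpha\mu-\beta)$, we obtain
$$\operatorname{val}(p)\le t-tu+\alpha(w-t+4)-v_k\Delta+\sum_iT(\mu_i).\tag{8}$$

Let $h(\mu)=(1/\mu-t)(\mu^2-\alpha\mu+\beta)$, so that $h(1/w)=(\frac12+o(1))/q$. We claim that for $\mu=(1+\epsilon)/w\geq0$,
$$T(\mu)\le h(1/w)-\frac{\min(\epsilon^2,1)}{10q}.\tag{9}$$

If $|\epsilon|\ge1/2$, then $\mu(1-t\mu)_+\le(\frac38+o(1))/q$ and $v(\mu)\beta=O(q^{-2})$, which gives (9).

If $|\epsilon|<1/2$, then $1/\mu>t$, and
$$T(\mu)=h(\mu)+\Bigl(\frac1\mu-w-4\Bigr)_+(\alpha\mu-\beta).$$
The choice of $t$ makes $h'(1/w)=0$, and hence
$$h(\mu)=h(1/w)-\Bigl(t-\frac{\beta w^2}\mu\Bigr)\frac{\epsilon^2}{w^2}=h(1/w)-\Bigl(\frac12+o(1)\Bigr)\frac{\epsilon^2}q .$$
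Also $(1/\mu-w-4)_+\le(2w|\epsilon|-4)_+\le w^2\epsilon^2/4$. This factor vanishes unless $\mu<1/w$, and in that case $\alpha\mu-\beta\le\alpha/w-\beta=(1+o(1))q^{-3}$. So the second term of $T(\mu)$ is at most $(\frac14+o(1))\epsilon^2/q$, and (9) follows.

Next,
$$t+\alpha(w-t)+kh(1/w)=t+(w-t)\Bigl(\frac{r^2}k-\frac qk\Bigr)=w .$$
Substituting (9) into (8) therefore gives
$$\operatorname{val}(p)\le w+4\alpha-tu-v_k\Delta-\frac1{10q}\sum_i\min(\varepsilon_i^2,1).$$
As $\alpha=O(q^{-2})$, this proves the upper bound.

Now let $\operatorname{val}(p)\ge w-D/q^2$. Each of the three subtracted terms is then $O(D/q^2)$. For small $\gamma_0$ we get $\|\varepsilon\|^2=O(D/q)$ and $\|\varepsilon\|\le1/100$. So $v_k\ge q/3$, and both $u$ and $\Delta$ are $O(D/q^3)$.

Finally, substitute
$$\sum_i\mu_i^2=\frac{r^2}k+\frac2w(R-r)+\frac{\|\varepsilon\|^2}{w^2},\qquad W=\frac qk+\alpha(R-r)+\Delta$$
into the identity $1-u=\sum_i\mu_i^2-W$. This gives
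$$\Bigl(\frac2w-\alpha\Bigr)(R-r)=\Delta-u-\frac{\|\varepsilon\|^2}{w^2}=O(D/q^3).$$
The estimates for $R$ and $W$ follow, and Lemma 3 gives the remaining two. □
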